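# A SHARP FORM OF THE ν-PROPERTY FOR A MULTI-CLASS SUPPORT VECTOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

The parameters of ν-type support vector machines are designed to control the fractions of support vectors and margin errors. The main theorem on the multi-class algorithm ν-K-SVCR asserts that these fractions agree asymptotically. In this article, we determine their difference for the Gaussian kernel: up to an error that vanishes uniformly in the parameters, it is an explicit function of the norm of the weight vector. We deduce a necessary and sufficient condition for the two fractions to agree, including the critical case. When the condition fails, they stay apart by at least a constant times the squared distance to the threshold, and this order is attained. In particular, the published asymptotic statements for ν-K-SVCR and ν-SVM need a further hypothesis. We also give a sufficient condition for every analytic kernel.

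*Keywords:* Machine learning; Multi-class classification; ν-SVM; Support vectors; Gaussian kernel

## 1 INTRODUCTION

In multi-class classification, one learns to assign points of $R^N$ to classes $\Theta_1,\dots,\Theta_K$ from i.i.d. examples $(x_i,\theta_i)$, $i=1,\dots,l$. When support vector machines (SVMs) are used, two numbers describe each trained classifier. The fraction of support vectors, FSV, measures its size, and the fraction of margin errors, FME, measures its fit.

The ν-SVM of Schölkopf et al. [8] controls both numbers by one parameter. Zhong and Fukushima [13] carried this idea over to several classes with ν-K-SVCR, which has parameters $\nu_1,\nu_2,C,D$ and computes a weight vector $w$ and two tube widths $\rho,\varepsilon$. Their main result [13, Theorem 3.1] assumes $\rho>\varepsilon>0$. Parts (i) and (ii) show that a weighted mean of $\nu_1$ and $\nu_2$ lies between FME and FSV. Part (iii), following [8], asserts that $\mathrm{FSV}-\mathrm{FME}\to0$ almost surely for analytic kernels and continuous distributions. We call this convergence the *ν-property*.

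The closest further results are due to Steinwart. For binary ν-SVM with a universal kernel, he showed that the best choice of ν for classification is a close upper estimate of twice the Bayes risk [9]. For the standard Gaussian SVM with slowly decreasing regularization, he used analyticity to show that FSV tends to twice the Bayes risk [10]. In high dimension, all examples can become support vectors [6]. To our knowledge, neither the size of $\mathrm{FSV}-\mathrm{FME}$ in fixed dimension nor the exact range of the ν-property has been determined.

In this article, we settle both questions for the Gaussian kernel. For every absolutely continuous input distribution with bounded support, we prove that almost surely

$$\mathrm{FSV}-\mathrm{FME}=\frac1{N!\,l}\left(\frac{2N}{\log l}\,\log\frac{C+D}{\|w\|}\right)^N+o(1).\tag{1}$$

Nothing is assumed about $\rho$ or $\varepsilon$, and the parameters may be tuned on the data. Neither the kernel width nor the distribution appears explicitly in the formula.

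From (1) we derive an exact threshold in $\nu_1$ for the ν-property. Below it, the property fails, and this can happen while $\rho>\varepsilon>0$. Our results therefore both sharpen and correct [13, Theorem 3.1(iii)]. The proof given there needs neighborhoods of level sets to have small probability uniformly over the possible decision functions, and this uniformity is lost as $w\to0$.

Section 2 recalls ν-K-SVCR. Section 3 treats analytic kernels, proves (1), determines the threshold and draws the consequence for ν-SVM. Section 4 gives examples that show sharpness, and Section 5 contains closing remarks.

## 2 ν-K-SVCR

Fix a pair of classes. Give their examples the labels $y_i=+1$ and $y_i=-1$, and give all other examples the label $0$. Let $l_{12}$ and $l_3$ count the nonzero and zero labels.

Throughout, *each label has positive probability, and the input law $P_X$ is absolutely continuous with bounded support.* Absolute continuity is also used in the proof in [13]. After a translation and a dilation, the support lies in $X=[0,1]^N$.

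Let $\phi$ be a feature map of the kernel $k$, and write $g=w\cdot\phi+b$. For $\nu_1,\nu_2\in(0,1]$ and $C,D>0$, the problem of [13], with its slack variables eliminated, is

$$\min\ \tfrac12\|w\|^2+R(g,\rho,\varepsilon)\quad\text{s.t.}\quad 0\le\varepsilon\le\rho,\tag{2}$$

where

$$R(g,\rho,\varepsilon)=C\Big(\frac1{l_{12}}\sum_{y_i\ne0}(\rho-y_ig(x_i))_+-\nu_1\rho\Big)+D\Big(\frac1{l_3}\sum_{y_i=0}(|g(x_i)|-\varepsilon)_++\nu_2\varepsilon\Big).$$

Our statements concern every optimal solution and every choice of multipliers. Put

$$L=\log\frac{C+D}{\|w\|}.$$

Multiplying $C$ and $D$ by the same factor multiplies the solutions and multipliers by that factor. So we take $C+D=1$ in all proofs and in the rest of this section.

Let $c_i=C/l_{12}$ if $y_i\neq0$ and $c_i=D/l_3$ otherwise. The KKT conditions [13, (19)–(35)] give coefficients $v_i$ with

$$w=\sum_iv_i\phi(x_i),\qquad\sum_iv_i=0,\qquad|v_i|\le c_i,\qquad\sum_{y_i\ne0}|v_i|\ge C\nu_1.\tag{3}$$

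An example is a *support vector* if $v_i\neq0$, and a *free* one if $0<|v_i|<c_i$. It is a *margin error* if its term in the sums defining $R$ is positive. It is an *edge point* if $y_i\ne0$ and $y_ig(x_i)=\rho$, or if $y_i=0$ and $|g(x_i)|=\varepsilon$.

By complementarity, margin errors have $|v_i|=c_i$, and all other support vectors are edge points. Hence the fractions FFV of free support vectors and FEP of edge points satisfy

$$\mathrm{FFV}\le\mathrm{FSV}-\mathrm{FME}\le\mathrm{FEP}.\tag{4}$$

Parts (i) and (ii) of [13, Theorem 3.1] state that

$$\rho>\varepsilon>0\quad\Longrightarrow\quad\mathrm{FME}\le\frac{\nu_1l_{12}+\nu_2l_3}{l}\le\mathrm{FSV}.\tag{5}$$

By (3), $\|w\|^2=\sum_iv_i(g(x_i)-t)$ for every real $t$, and $\sum_i|v_i|\le1$. Thus

$$\max_i|g(x_i)-t|\ge\|w\|^2.\tag{6}$$

Since $R$ is positively homogeneous, optimality along the ray through a solution gives $R(g,\rho,\varepsilon)=-\|w\|^2$. The optimal value is therefore $-\|w\|^2/2$. Comparing it with the minimum along the ray through any other feasible point, we obtain

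$$R(g,\rho,\varepsilon)=-\|w\|^2,\qquad \|w\|\,\|w'\|\ge-R(g',\rho',\varepsilon').\tag{7}$$

We next define the threshold. For $e\in\{0,1\}$ and a measurable function $u$ on $X$, let

$$\hat V_e(u)=\frac1{l_{12}}\sum_{y_i\ne0}(1-y_iu(x_i))_++\frac DC\Big(\frac1{l_3}\sum_{y_i=0}(|u(x_i)|-e)_++e\nu_2\Big).$$

Then $R(u,1,e)=C(\hat V_e(u)-\nu_1)$. Define $V_e(u)$ by replacing the two averages by conditional expectations. Let $\nu^{(e)}$ be the minimum of $V_e$ over functions with values in $\{-1,0,1\}$.

Write $f_\pm$ for the densities of $P(x\in\cdot\,,\,y=\pm1\mid y\neq0)$, and $f_0$ for that of $P(x\in\cdot\mid y=0)$. Pointwise minimization gives

$$\nu^{(0)}=1-\int\Big(|f_+-f_-|-\frac DCf_0\Big)_+,\qquad\nu^{(1)}=1-\int|f_+-f_-|+\frac{D\nu_2}C.\tag{8}$$

We put $\nu_c=\min\{\nu^{(0)},\nu^{(1)}\}$.

For $t>0$, let $u_t=\operatorname{sgn}(u)\,1_{\{|u|>t\}}$. We have $(\rho-yu)_+\ge\int_0^\rho(1-yu_t)\,dt$ for $y=\pm1$, and $(|u|-\varepsilon)_+\ge\int_\varepsilon^\rho|u_t|\,dt$. Therefore

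$$\frac1CR(u,\rho,\varepsilon)\ge\int_0^\varepsilon(\hat V_1(u_t)-\nu_1)\,dt+\int_\varepsilon^\rho(\hat V_0(u_t)-\nu_1)\,dt.\tag{9}$$

Whenever the parameters are held fixed, we assume

$$\nu_1<2\min_\pm P(y=\pm1\mid y\ne0)+D\nu_2/C.\tag{10}$$

This only ensures solvability. Indeed, for large $l$, (9) then gives $R\ge0$ for constant $g$, so the convex quadratic program (2) is bounded below and has a solution. Under the reverse strict inequality, it is unbounded for large $l$.

## 3 THE ν-PROPERTY OF ν-K-SVCR

### 3.1 *Notation and Tools*

The letter $M$ denotes constants that may change from line to line but never depend on $l$, $m$ or the solution. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in $N$ variables, and let $d=\binom{m+N}N$ be its dimension. We write $[p]$ for the largest modulus of a coefficient of $p$, and $\|p\|_\infty$ for its maximum modulus on $X$. Markov's coefficient inequality, applied in each variable, gives $[p]\le M^m\|p\|_\infty$ for $p\in\mathcal P_m$.

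Whenever a number $\lambda>0$ is given, we set

$$m=\lceil(N!\,\lambda l)^{1/N}\rceil,\qquad\text{so that }d/l\to\lambda.\tag{11}$$

We use the following known results.

**(T1)** *The Remez inequality* [3]. If $p\in\mathcal P_m$ and $E\subset X$ has positive volume, then $\|p\|_\infty\le(4N/\operatorname{vol}E)^m\sup_E|p|$. Hence, for $p\ne0$ and $s>0$,

$$\operatorname{vol}\{x\in X:|p(x)|\le s^m[p]\}\le Ms.\tag{12}$$

**(T2)** *Propagation of smallness* ([12]; see [1, Theorem 4]). Fix a ball containing $X$ and numbers $M_0,\omega>0$. There are $M_1,\vartheta>0$ with the following property. If $|\partial^\alpha F|\le M_0^{|\alpha|+1}\alpha!$ on the doubled ball for all $\alpha$, and $E\subset X$ has volume at least $\omega$, then $\|F\|_\infty\le M_1(\sup_E|F|)^\vartheta$.

**(T3)** *McDiarmid's inequality* [4]. If changing one example changes $Y$ by at most $M$, then $P(|Y-EY|\ge tl)\le2\exp(-2t^2l/M^2)$. In particular, $Y-EY=o(l)$ almost surely.

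**(T4)** *The Vapnik–Chervonenkis bound* [4]. The sets $\{p>0\}$, $p\in\mathcal P_m$, have VC dimension at most $d$. The expected uniform deviation of the empirical measure $P_l$ on such a class is at most $c_0\sqrt{d/l}$, with $c_0$ absolute. With (11) and (T3), each fixed Borel set $U\subset X\times\{-1,0,1\}$ thus satisfies, almost surely,

$$\limsup_l\ \sup_{p\in\mathcal P_m}|(P_l-P)(U\cap\{p>0\})|\le c_0\sqrt\lambda.$$

**(T5)** *Bézout's bound* [2]. Under a polynomial map $G:R^s\to R^s$ of degree at most $m+1$, each point has at most $(m+1)^s$ preimages with nonzero Jacobian. The area formula then gives $\int_W|\det G'|\le(m+1)^s\operatorname{vol}G(W)$ for semialgebraic $W$.

We also need a product form of (12). If $\Phi(x_1,\dots,x_n)$ is a nonzero polynomial with integer coefficients and degree at most $m$ in each $x_i\in R^N$, then

$$\int_{X^n}|\Phi|^{-1/(2m)}\le M^n,\tag{13}$$

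with $M$ depending only on $N$. Indeed, (12) with $s=t^{-2}$, integrated over $t\ge1$, gives $\int_X|p|^{-1/(2m)}\le M[p]^{-1/(2m)}$. Apply this in $x_n$, and bound $[p]$ below by the modulus of one coefficient that is not identically zero. That coefficient is an integer polynomial in $x_1,\dots,x_{n-1}$, so induction proves (13).

### 3.2 *The Case of Analytic Kernels*

We first show that a very weak lower bound on $\|w\|$ suffices for the ν-property. A kernel is *universal* if the functions $w\cdot\phi$ are dense in $C(X)$.

**THEOREM 3.1** *Let $k$ be real analytic on $R^N\times R^N$.*

*(i). For every $\delta>0$ there is $\kappa>0$ such that, almost surely for all large $l$, every solution with $L\le\kappa l^{1/N}$ satisfies $\mathrm{FEP}\le\delta$, whatever the parameters.*

*(ii). If $k$ is also universal and the parameters are fixed with $\nu_1>\nu_c$, then $\mathrm{FEP}\to0$ almost surely, so the ν-property holds.*

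*Proof* (i). At an edge point, $g$ takes one of the values $\pm\rho,\pm\varepsilon$. Let $t$ be one of these values that is attained on $X$, and put $F=(g-t)/\|w\|$. It suffices to show that $F$ vanishes at no more than $\delta l/4$ inputs.

We have $|\partial^\alpha(w\cdot\phi)(x)|^2\le\|w\|^2\,\partial_x^\alpha\partial_z^\alpha k(x,z)|_{z=x}$ by [11, Corollary 4.36]. So $F$ satisfies the hypothesis of (T2), with $M_0$ depending only on $k$. By (6), $\|F\|_\infty\ge\exp(-L)$.

Partition $X$ into a fixed number $s$ of cubes so small that, for every $m$, a Taylor polynomial of degree $m$ approximates $F$ on each cube to within $\exp(-m)$. Let $p$ be the resulting piecewise polynomial. Choose $\omega$ so that sets of volume less than $\omega$ have $P_X$-measure less than $\delta/8$. Choose $\lambda$ with $2sc_0\sqrt\lambda<\delta/8$, and define $m$ by (11).

If $\kappa$ is small, then $M_1(2\exp(-m))^\vartheta<\exp(-\kappa l^{1/N})$ for large $l$. By (T2), the last set in

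$$\{F=0\}\subset\{|p|\le\exp(-m)\}\subset\{|F|\le2\exp(-m)\}$$

has volume less than $\omega$. By (T4), the middle set has empirical measure at most $\delta/8+2sc_0\sqrt\lambda+o(1)$, uniformly in the solution. This is eventually less than $\delta/4$.

(ii). Take $e$ with $\nu^{(e)}<\nu_1$. Approximation in $L^1(P_X)$ gives a fixed $g'=w'\cdot\phi$ with $V_e(g')<\nu_1$. Then $R(g',1,e)$ has a negative limit almost surely. By (7), $L$ is eventually bounded above, and (i) applies. □

### 3.3 *The Gap for the Gaussian Kernel*

From now on, $k(x,z)=\exp(-\|x-z\|^2/(2\sigma^2))$ with $\sigma$ fixed. Then $L\ge0$ by (3). Our main result is the following.

**THEOREM 3.2** *Let*

$$\Gamma=\frac1{N!\,l}\Big(\frac{2NL}{\log l}\Big)^N.$$

*For every $a>0$, almost surely,*

$$\mathrm{FFV}=\Gamma+o(1),\qquad\mathrm{FSV}-\mathrm{FME}=\Gamma+o(1),\qquad\mathrm{FEP}=\Gamma+o(1),$$

*uniformly over $\nu_1\in[a,1]$, $\nu_2\in(0,1]$, $C\ge aD>0$ and all solutions of (2). In particular, the ν-property holds if and only if $L=o(l^{1/N}\log l)$.*

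The proof compares the machine with polynomials of the degree $m$ for which $\|w\|$ is about $m^{-m/2}$. A related passage from Gaussians to polynomials is known in interpolation with increasingly flat kernels [5].

Put $h(x)=\exp(-\|x\|^2/(2\sigma^2))$. We use the standard feature map [11]

$$\phi(x)=\Big(\frac{h(x)x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}}\Big)_\alpha.\tag{14}$$

It has two properties:

$$\text{each }p\in\mathcal P_m\text{ satisfies }hp=w\cdot\phi\text{ for some }w\text{ with }\|w\|\le M^mm^{m/2}[p];\tag{15}$$

$$\text{each }g=w\cdot\phi+b\text{ satisfies }\|g-p\|_\infty\le M^mm^{-m/2}\|w\|\text{ for some }p\in\mathcal P_m.\tag{16}$$

The first follows from $\alpha!\le m^m$. For the second, $w\cdot\phi$ extends to an entire function bounded by $\|w\|\exp(\|z\|^2/\sigma^2)$ at $z\in\mathbb C^N$. Apply Cauchy's estimate to $t\mapsto w\cdot\phi(tx)$ on $|t|=2\sqrt m$, and sum the Taylor remainder at $t=1$.

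The first lemma bounds the number of edge points. It uses the sample compression argument of Littlestone and Warmuth [7].

**LEMMA 3.3** *Fix $\lambda,\eta>0$, and let $\tau=m^{-\eta m}$. Almost surely, the following holds for all large $l$. If $p\in\mathcal P_m$ has a nonconstant monomial with coefficient $1$, and $t_1,\dots,t_4$ are real, then at most $d+4+\eta l$ indices $i$ satisfy $\min_j|p(x_i)-t_j|\le\tau$.*

*Proof* Let $x^\alpha$ be the monomial and $S$ the set of these indices. For $i\in S$, let $j(i)$ attain the minimum. Consider the nonempty polyhedron of all $(p',t')\in R^{d+4}$ such that $x^\alpha$ has coefficient $1$ in $p'$ and

$$|p'(x_i)-t'_{j(i)}|\le\tau,\qquad i\in S.$$

Let $(p^*,t^*)$ be its point of least Euclidean norm. By the KKT conditions and Carathéodory's theorem, this point is unchanged if $S$ is replaced by a suitable subset $S_0$ of size at most $d+4$.

There are at most $d\,6^l$ choices of $\alpha$, $S$, $S_0$ and $(j(i))_{i\in S_0}$. For a fixed choice, $(p^*,t^*)$ depends only on $(x_i)_{i\in S_0}$. Every $x_i$ with $i\in S\setminus S_0$ must lie in $\{\min_j|p^*-t_j^*|\le\tau\}$.

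Since $[p^*-t^*_j]\ge1$, (12) bounds the volume of this set by $Mm^{-\eta}$. By absolute continuity, its probability is at most a deterministic number $\omega_l\to0$. The probability that the conclusion fails is thus at most $d\,6^l\omega_l^{\eta l}$, which is summable. □

The second lemma shows that $\|w\|$ can be very small only if many coefficients are free.

**LEMMA 3.4** *Fix $0<\eta<\lambda$. Almost surely, the following holds for all large $l$. Suppose that $v\in[-1,1]^l$ has at least $\eta l$ coordinates of modulus at least $l^{-2}$, and that*

$$\Big\|\sum_iv_i\phi(x_i)\Big\|\le m^{-(1/2+\eta)m}.\tag{17}$$

*Then, for all $c,c'\in[0,1]$, at least $d-\eta l$ coordinates of $v$ lie outside $\{0,\pm c,\pm c'\}$.*

*Proof* Put $\tau=m^{-\eta m}$, $r=\lfloor\eta l/2\rfloor$ and $\psi(x)=(x^\alpha)_{|\alpha|\le m}$. Choose $M_0\ge1$ so that the set where the density of $P_X$ exceeds $M_0$ has probability less than $\eta/8$. Call $i$ *heavy* if $x_i$ lies in this set, and *light* otherwise. Almost surely, at most $\eta l/8$ indices are heavy for large $l$.

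*Step 1: a nonzero determinant.* Let $I\subset J\subset\{1,\dots,l\}$ with $|I|=r$ and $n:=|J|\le d-r$. We claim that the vectors $\psi(x_i)$, $i\in J$, and $\partial_1\psi(x_i)$, $i\in I$, are linearly independent for some choice of points in $R^N$.

Consider the lines $R\times\{\beta\}$, where $\beta=(\beta_2,\dots,\beta_N)$ is a multi-index with $|\beta|\le m$. Give line $\beta$ the quota $m-|\beta|+1$. The quotas sum to $d$, and there are $o(l)$ lines. Since $\eta<\lambda$, we can fill the quotas exactly with $r$ double nodes and $d-2r$ simple nodes, all distinct, a double node counting twice.

Suppose that $p\in\mathcal P_m$ vanishes at all nodes and that $\partial_1p$ vanishes at the double ones. Write

$$p(z)=\sum_\beta p_\beta(z_1)\prod_{j\ge2}\binom{z_j}{\beta_j},\qquad\deg p_\beta\le m-|\beta|.$$

By induction on $|\beta|$, the restriction of $p$ to line $\beta$ is $p_\beta$, and this polynomial vanishes because it has too many zeros. So the $d$ interpolation conditions are independent. Discarding surplus simple nodes proves the claim.

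Hence there is a subvector $\tilde\psi$ of $\psi$, of length $n+r$, such that

$$\Phi_{I,J}=\det\big[(\tilde\psi(x_i))_{i\in J},\ (\partial_1\tilde\psi(x_i))_{i\in I}\big]$$

is a nonzero integer polynomial of degree at most $2m$ in each $x_i$. By (13) and Markov's inequality, the probability that all indices in $J$ are light and $|\Phi_{I,J}|<\tau^{\eta l/8}$ is at most $M^lm^{-\eta^2l/32}$. There are at most $3^l$ pairs $(I,J)$. Thus, almost surely for large $l$,

$$|\Phi_{I,J}|\ge\tau^{\eta l/8}\quad\text{whenever all indices in }J\text{ are light.}\tag{18}$$

*Step 2: reduction to a finite list.* Suppose that $v,c,c'$ violate the lemma. Let $I$ consist of $r$ light indices with $|v_i|\ge l^{-2}$. Obtain $J$ by adding to $I$ all light indices with $v_i\notin\{0,\pm c,\pm c'\}$. Then $|J|\le d-\eta l+r\le d-r$.

For $i\notin J$, round $v_i$ toward zero to a multiple $v_i'$ of $\tau$. Each index is in $I$, is in $J\setminus I$, is heavy, or carries one of five values. So $(I,J,v')$ belongs to a deterministic list of length at most

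$$8^l(3/\tau)^{\eta l/8+2}.\tag{19}$$

Put $z=-\sum_{i\notin J}v_i'h(x_i)\tilde\psi(x_i)$, and let $u_i=v_ih(x_i)$ for $i\in J$. By (14), (17) and $l\le M^m$, we have

$$\Big\|\sum_{i\in J}u_i\tilde\psi(x_i)-z\Big\|_\infty\le M^m\tau,\qquad|u_i|\ge M^{-m}\ \ (i\in I).\tag{20}$$

*Step 3: the probability for one entry.* Fix an entry of the list and condition on $(x_i)_{i\notin J}$, which fixes $z$. Let $A\subset X^J$ be the semialgebraic set on which $|\Phi_{I,J}|\ge\tau^{\eta l/8}$ and (20) has a solution $u$. Let $t\in R^r$ collect the first coordinates of the $x_i$, $i\in I$. Freeze all other coordinates, and let $A'\subset[0,1]^r$ be the corresponding section of $A$.

The map $G(u,t)=\sum_{i\in J}u_i\tilde\psi(x_i)$ from $R^{n+r}$ to itself has degree at most $m+1$. Its Jacobian is $\pm\Phi_{I,J}\prod_{i\in I}u_i$. Let $W$ be the set of pairs $(u,t)$ with $t\in A'$ that satisfy (20) with $(M^m+l)\tau$ in place of $M^m\tau$.

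For each $t\in A'$, the fiber of $W$ contains a cube of side $\tau$: take a solution of (20) and move each $u_i$ away from zero by at most $\tau$. Hence (T5) gives

$$\operatorname{vol}(A')\,\tau^n\cdot\tau^{\eta l/8}M^{-mr}\le(m+1)^{n+r}\big(2(M^m+l)\tau\big)^{n+r}.$$

By Fubini's theorem, $\operatorname{vol}A\le M^{ml}\tau^{r-\eta l/8}$. The conditional probability that all indices in $J$ are light and $(x_i)_{i\in J}\in A$ is at most $M_0^l\operatorname{vol}A$.

Multiplying by (19), we bound the probability of a violation, on the event that (18) holds and at most $\eta l/8$ indices are heavy, by

$$M^{ml}\tau^{\eta l/4-3}=M^{ml}\,m^{-\eta m(\eta l/4-3)}.$$

This is summable, so the Borel–Cantelli lemma completes the proof. □

*Proof of Theorem 3.2* Fix $\lambda>0$. By (11),

$$L=(1+o(1))\,(\Gamma/\lambda)^{1/N}\,\tfrac12m\log m,\tag{21}$$

where the $o(1)$ is deterministic.

Suppose first that $\Gamma\le\lambda'$, for a fixed $\lambda'<\lambda$. For all small $\eta>0$ and large $l$, (21) gives $\|w\|\ge m^{-(1/2-2\eta)m}$. By (16), some $p\in\mathcal P_m$ satisfies

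$$\|g-p\|_\infty\le M^mm^{-2\eta m}\|w\|^2<\tfrac12\|w\|^2.\tag{22}$$

By (6), $\|p-p(0)\|_\infty\ge\|w\|^2/2$. So some nonconstant monomial of $p$ has a coefficient of modulus at least $\|w\|^2/(2d)$. Divide $p$ and the four levels $\pm\rho,\pm\varepsilon$ by this coefficient. At every edge point, the new polynomial is within $2dM^mm^{-2\eta m}\le m^{-\eta m}$ of a new level. Lemma 3.3 yields $\mathrm{FEP}\le\lambda+\eta+o(1)$.

Suppose next that $\Gamma\ge\lambda'$, for a fixed $\lambda'>\lambda$. This includes $w=0$, where $\Gamma=\infty$. For all small $\eta$ and large $l$, (21) gives (17). By (3), at least $\nu_1l_{12}/2$ coefficients have modulus at least $C\nu_1/(2l_{12})$. Since $\nu_1\ge a$ and $C\ge a/(1+a)$, Lemma 3.4 applies for small $\eta$, with $c=C/l_{12}$ and $c'=D/l_3$. It yields $\mathrm{FFV}\ge\lambda-\eta-o(1)$.

Finally, let $\delta=1/j$ for an integer $j\ge2$. We have shown that almost surely, for large $l$ and all $\lambda\in\{\delta,2\delta,\dots,4\}$,

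$$\Gamma\le\lambda-\delta/2\ \Rightarrow\ \mathrm{FEP}\le\lambda+\delta,\qquad\Gamma\ge\lambda+\delta/2\ \Rightarrow\ \mathrm{FFV}\ge\lambda-\delta.$$

Since $\mathrm{FFV}\le1$, the choice $\lambda=2$ gives $\Gamma<3$. The nearest admissible values of $\lambda$ then give $\mathrm{FFV}\ge\Gamma-3\delta$ and $\mathrm{FEP}\le\Gamma+3\delta$. The theorem follows from (4). □

### 3.4 *The Threshold for the ν-Property*

We now turn the condition on $L$ into a condition on the parameters and the distribution.

**THEOREM 3.5** *Let the kernel be Gaussian, and fix parameters satisfying (10). With the quantities in (8), define*

$$\Delta=\begin{cases}\nu^{(0)}-\nu_1,&C\nu_1\le D\nu_2,\\ \nu_c-\nu_1,&C\nu_1>D\nu_2.\end{cases}$$

*Then the ν-property holds if and only if $\Delta\le0$. More precisely:*

*(i). If $\Delta>0$, then $\liminf(\mathrm{FSV}-\mathrm{FME})\ge c\Delta^2$ almost surely, where $c>0$ depends only on $D/C$ and $P(y=0)$.*

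*(ii). Suppose that $\nu_c=\nu^{(e)}>eD\nu_2/C$ for some $e\in\{0,1\}$. For every $\delta>0$ there is $\eta>0$, independent of $\nu_1$, such that $\nu_1\ge\nu_c-\eta$ implies $\limsup\mathrm{FEP}\le\delta$ almost surely.*

*(iii). If $\Delta\le0$, then $\mathrm{FEP}\to0$ almost surely.*

To reach the critical case, we will improve on the population optimum by fitting isolated examples. Given $\lambda$, let $n$ be the largest odd integer with $2N^2n\le m$. With $T_n$ the Chebyshev polynomial, define

$$B(z)=\prod_{j=1}^N\Big(\frac{T_n(z_j)}{nz_j}\Big)^{2N}\in\mathcal P_m.$$

This polynomial is even and $B(0)=1$. Since $|T_n(\sin t)|=|\sin nt|$, on $[-1,1]^N$ we have

$$0\le B(z)\le\min\{1,(n\|z\|_\infty)^{-2N}\},\qquad B(z)\ge b_N:=(2/\pi)^{2N^2}\ \text{ if }\|z\|_\infty\le1/n.\tag{23}$$

Consequently, there is a constant $M_N$ such that, for any $Z\subset X$ whose points are at mutual sup-norm distance at least $1/n$,

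$$\sum_{z\in Z}B(x-z)\le M_N,\qquad x\in X.\tag{24}$$

**LEMMA 3.6** *Let $\lambda,\kappa>0$, and let $U$ be a set of labelled points with $P(U)>0$. There is $\eta_0>0$ such that, almost surely for large $l$, at least $\eta_0l$ indices satisfy $(x_i,y_i)\in U$ and $H_i:=\sum_{j\ne i}B(x_j-x_i)\le\kappa$.*

*Proof* We may take $\kappa<b_N$. The maximal function of the density of $P_X$ is finite almost everywhere. After shrinking $U$, we may therefore assume that the sup-norm ball of radius $s$ about $x$ has probability at most $M_0s^N$, for all $s>0$ and $(x,y)\in U$.

The number of indices in question is at least

$$Y=\sum_i1_U(x_i,y_i)\,(1-H_i/\kappa)_+.$$

Fix $r\ge1$ and condition on a value of $(x_i,y_i)$ in $U$. With probability at least $(1-M_0r^N/n^N)^l$, no other input is within distance $r/n$ of $x_i$. This probability stays bounded away from zero because $l/n^N$ is bounded. On this event, for large $l$, (23) bounds the conditional mean of $H_i$ by

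$$2l\sum_{j\ge0}M_0(2^{j+1}r/n)^N(2^jr)^{-2N}\le2^{N+2}M_0\,l\,n^{-N}r^{-N}.$$

For a large fixed $r$, this is at most $\kappa/2$. Hence $\liminf EY/l>0$.

Now compare $Y$ with its value after deleting example $j$. Apart from term $j$, the only terms that can change are those with $H_i<\kappa$ after the deletion. The corresponding inputs are more than $1/n$ apart, since $\kappa<b_N$. By (24), $Y$ changes by at most $1+M_N/\kappa$. Replacing an example changes it by at most twice as much, and (T3) finishes the proof. □

*Proof of Theorem 3.5* (i). For $p\in\mathcal P_m$ and $t>0$, the quantity $\hat V_e(p_t)$ is an affine function of the empirical probabilities of the six sets $\{\pm p>t,\ y=j\}$, $j\in\{-1,0,1\}$. By (T4), almost surely,

$$\inf_{p,t}\hat V_e(p_t)\ge\nu^{(e)}-c_1\sqrt\lambda-o(1),\qquad c_1=c_0\Big(\frac4{P(y\ne0)}+\frac{2D}{C\,P(y=0)}\Big).\tag{25}$$

Take $0<\lambda'<\lambda<(\Delta/c_1)^2$, and suppose that $\Gamma\le\lambda'$ for some large $l$. Let $p$ be as in (22). Since $R$ is $1$-Lipschitz in $g$ for the sup norm, (7) gives $R(p,\rho,\varepsilon)<0$. By (9), $\hat V_e(p_t)<\nu_1$ for some $t$ and $e$.

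If $C\nu_1\le D\nu_2$, then $e=0$, because $\hat V_1\ge D\nu_2/C$. In either case, $\nu^{(e)}-\nu_1\ge\Delta$, which contradicts (25). Thus $\liminf\Gamma\ge(\Delta/c_1)^2$, and Theorem 3.2 proves (i).

(ii). Let $u^*$ be a three-valued function with $V_e(u^*)=\nu_c$, and fix $\lambda>0$. Choose $\Lambda\ge1$ so that $l/l_{12}$ and $Dl/(Cl_3)$ eventually lie in $[1/\Lambda,\Lambda]$.

We first prove an implication that will be used again in Section 4. Suppose that $\eta>0$ and that, almost surely for large $l$, there is $q\in\mathcal P_m$ with

$$\|q\|_\infty\le2l,\qquad\hat V_e(u^*+q)\le\hat V_e(u^*)-4\eta.\tag{26}$$

We claim that then

$$\limsup\Gamma\le2^N\lambda\quad\text{whenever }\nu_1\ge\nu_c-\eta.\tag{27}$$

Choose a fixed polynomial $u_0$ with $\Lambda E|u_0-u^*|<\eta$. Let $T$ be the Taylor polynomial of degree $m$ of the entire function $1/h$, so that $\|hT-1\|_\infty=O(\exp(-m))$. Then $g'=hT(u_0+q)$ differs from $u_0+q$ by $o(1)$ uniformly on $X$.

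By the strong law, $\hat V_e(g')\le\nu_c-2\eta$ for large $l$. Hence $R(g',1,e)\le-C\eta$. The polynomial $T(u_0+q)$ has degree at most $2m$ and coefficients bounded by $M^m$. So (15) gives $g'=w'\cdot\phi$ with $\|w'\|\le M^mm^m$. By (7), $L\le m\log m+O(m)$, and (21) yields (27).

It remains to construct $q$. Let $U$ be the set of labelled points at which the loss of $u^*$, namely $(1-yu^*)_+$ for $y\neq0$ and $(|u^*|-e)_+$ for $y=0$, is positive. This loss is then at least $1$. The hypothesis $\nu^{(e)}>eD\nu_2/C$ says that $P(U)>0$.

Let $S$ be the set of indices given by Lemma 3.6 with $\kappa=1/(4\Lambda^2)$, and put

$$q(x)=\sum_{i\in S}(y_i-u^*(x_i))\,B(x-x_i).$$

Replacing $u^*(x_i)$ by $y_i$ for all $i\in S$ lowers $\hat V_e$ by at least $|S|/(\Lambda l)$. The values of $u^*+q$ on the sample differ from these modified values by at most $2\sum_{i\in S}H_i\le2\kappa|S|$ in total. Therefore

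$$\hat V_e(u^*+q)\le\hat V_e(u^*)-\frac{|S|}{\Lambda l}+\frac{2\kappa\Lambda|S|}l\le\hat V_e(u^*)-\frac{\eta_0}{2\Lambda}.$$

This is (26) with $\eta=\eta_0/(8\Lambda)$. Take $\lambda=2^{-N}\delta$ and apply Theorem 3.2.

(iii). If $\Delta\le0$, then $\nu_1\ge\nu_c$. The Gaussian kernel is universal [11], so Theorem 3.1(ii) covers $\nu_1>\nu_c$.

Let $\nu_1=\nu_c$. If $C\nu_1\le D\nu_2$, then $\Delta\le0$ forces $\nu_c=\nu^{(0)}>0$. Otherwise $\nu_c>D\nu_2/C$. In both cases (ii) applies, for every $\delta>0$. □

### 3.5 *The Connection to ν-SVM*

Binary ν-SVM is problem (2) with no label $0$ and with $D=\varepsilon=0$. Let $R^*$ be the Bayes risk of the binary problem.

**THEOREM 3.7** *Run ν-SVM with a Gaussian kernel and $0<\nu<2\min_\pm P(y=\pm1)$. Then (1) holds with $D=0$, and almost surely $\rho>0$ for large $l$. Moreover, FSV and FME both tend to $\nu$ almost surely if and only if $\nu\ge2R^*$. For $\nu<2R^*$, almost surely,*

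$$\liminf(\mathrm{FSV}-\mathrm{FME})\ge\frac{(2R^*-\nu)^2}{16c_0^2}.$$

*Proof* In the preceding proofs, omit every term belonging to label $0$ and use only $e=0$. No step requires those terms to be present. Now $\nu_c=1-\int|f_+-f_-|=2R^*$ and $c_1=4c_0$.

Since $\Gamma$ is eventually finite, $w\ne0$. By (7), $R<0$, which forces $\rho>0$. The KKT conditions then give $\sum_i|v_i|=C\nu$, so $\mathrm{FME}\le\nu\le\mathrm{FSV}$. The assertions follow from the arguments for Theorems 3.2 and 3.5. □

Thus the value $2R^*$, which Steinwart [9] identified in connection with classification risk, is also the exact boundary of the asymptotic statement for classification in [8].

## 4 EXAMPLES

The first example shows that the ν-property can fail under the hypotheses of [13]. The second shows that the exponent in Theorem 3.5(i) is optimal. Both use the Gaussian kernel.

### 4.1 *Failure with $\rho>\varepsilon>0$*

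Let $\nu_2<1$ and $D\nu_2\ge C$. Suppose that two of $f_+,f_-,f_0$ are both positive on a set of positive volume. Then (10) holds, $\nu_c=\nu^{(0)}>0$ and $\Delta=\nu_c-\nu_1$. Take $\eta$ from Theorem 3.5(ii) with $\delta<(1-\nu_2)P(y=0)$, and let $\nu_1\ge\nu_c-\eta$.

We claim that $\rho>\varepsilon>0$ almost surely for large $l$. Since $w\ne0$ by Theorem 3.2, (7) gives $D\nu_2\varepsilon<C\nu_1\rho$, and hence $\varepsilon<\rho$. If $\varepsilon=0$, optimality against a small increase of $\varepsilon$ shows that at most $\nu_2l_3$ examples with label $0$ have $g(x_i)\neq0$. The others are edge points, so $\mathrm{FEP}\ge(1-\nu_2)l_3/l$. For large $l$, this contradicts the choice of $\delta$.

For $\nu_1\ge\nu_c$, (5) and Theorem 3.5 now show that both fractions tend to $\nu_1P(y\ne0)+\nu_2P(y=0)$, with no hypothesis on the computed solution. For $\nu_c-\eta\le\nu_1<\nu_c$, every hypothesis of [13, Theorem 3.1] holds for large $l$, yet the two fractions stay apart.

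### 4.2 *The Order of the Gap near the Threshold*

Suppose that the support contains a cube $X_0$, at positive distance from the rest of the support, on which $f_0=0$ and $f_+=f_-$ is a positive constant. We show that there are $c,c'>0$ such that, for all $\nu_1<\nu_c$ close to $\nu_c$, almost surely,

$$c(\nu_c-\nu_1)^2\le\liminf(\mathrm{FSV}-\mathrm{FME})\le\limsup(\mathrm{FSV}-\mathrm{FME})\le c'(\nu_c-\nu_1)^2.\tag{28}$$

The lower bound follows from Theorem 3.5(i), since $\Delta\ge\nu_c-\nu_1$. For the upper bound, choose $e$ and a three-valued $u^*$ with $V_e(u^*)=\nu_c$ and $u^*=0$ on $X_0$. Given a small $\lambda$, let $Z=X_0\cap n^{-1}\mathbb Z^N$ and

$$W_z=\sum_{x_i\in X_0}y_iB(x_i-z),\qquad q(x)=\frac1{M_N}\sum_{z\in Z}\operatorname{sgn}(W_z)B(x-z).$$

By (23) and (24), $|q|\le1$ on $X$, and $|q|=O(n^{-N})$ on the support outside $X_0$. Hence

$$\hat V_e(u^*+q)=\hat V_e(u^*)-\frac1{M_Nl_{12}}\sum_z|W_z|+o(1).$$

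The positive constants $c_2,c_3,c_4$ below do not depend on $\lambda$. Each $W_z$ is a sum of independent centered variables bounded by $1$. By (23), its variance $s^2$ is at least $c_2l/n^N$, which exceeds $1$ when $\lambda$ is small. So $EW_z^4\le3s^4+s^2\le4s^4$, and Hölder's inequality gives $E|W_z|\ge s/2$.

Since $|Z|$ and $n^N$ are of order $\lambda l$, we obtain $E\sum_z|W_z|\ge c_3l\sqrt\lambda$. Changing one example changes this sum by at most $2M_N$. By (T3), (26) therefore holds with $\eta=c_4\sqrt\lambda$. Taking $\lambda=((\nu_c-\nu_1)/c_4)^2$ in (27) and applying Theorem 3.2 proves (28).

For a concrete instance, let $N=1$ and take three equally likely classes, uniformly distributed on

$$[0,\tfrac17]\cup[\tfrac27,\tfrac37],\qquad[\tfrac27,\tfrac37]\cup[\tfrac47,\tfrac57],\qquad[\tfrac67,1],$$

with labels $+1,-1,0$, respectively. Let $D=2C$ and $\nu_2=1/2$. Then $\nu_c=1/2$, and both examples apply. The ν-property holds exactly for $\nu_1\ge1/2$. Just below $1/2$, we eventually have $\rho>\varepsilon>0$ and a gap of order $(1/2-\nu_1)^2$.

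## 5 CONCLUSION

For ν-K-SVCR with a Gaussian kernel, we have expressed the difference between the fractions of support vectors and margin errors through $\|w\|$, and we have characterized the parameters for which it vanishes. The quadratic lower bound below the threshold has optimal order, and the same analysis settles the range of the ν-property for binary ν-SVM. For other analytic kernels, we have proved sufficiency only. Two questions remain open: whether the threshold is also necessary for other universal analytic kernels, and whether the Gaussian gap has a limit below it.
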